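\documentclass[10pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,breaklinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\noindent{\Large \textbf{Feige's inequality for P\'olya urns}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: This note extends Feige's inequality to the draws from a P\'olya urn, which are identically distributed but dependent. Suppose that the urn starts with $N\geq2$ balls carrying non-negative labels of mean one, and that each drawn ball is returned with one copy. We prove that the sum of $n$ draws is less than $n+1$ with probability at least $(d/(d+1))^d>1/e$, where $d=\min\{n,N-1\}$. No larger constant depending only on $d$ is possible. The bound $1/e$ also holds for sums that combine independent urns of this kind and independent non-negative variables of mean one.

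\section{Introduction}

Feige \cite{fei} asked whether
\begin{equation}\label{feige}
\Pp(X_1+\dots+X_n<n+1)\geq 1/e
\end{equation}
whenever the $X_i$ are independent, non-negative and of mean one.

Egozcue and Fuentes Garc\'{\i}a \cite{ego} proved this for variables with a common distribution on two points $0$ and $x$. The general case has since been settled in \cite{fu} and \cite{nie}, with the optimal constant $(n/(n+1))^n$. More generally, \cite{fu} obtains $(1-1/(n+\delta))^n$ at the threshold $n+\delta$, for $\delta\geq1$. Ling \cite{ling} then proved Samuels' conjecture, which covers all means and all $\delta>0$ (see also \cite{han}; \cite{mil}). For a common distribution, the optimal bound at every threshold was found in \cite{chi}. All of these results assume independence.

We show that (\ref{feige}) also holds for a classical dependent sequence. A \emph{P\'olya urn} starts with $N$ balls, with labels $x_1,\dots,x_N\geq0$ that need not be distinct. Its \emph{mean label} is $\mu=(x_1+\dots+x_N)/N$. At each step a ball is drawn uniformly and is returned together with one copy of itself. The labels $X_1,X_2,\dots$ of the drawn balls are identically distributed with mean $\mu$. Let $C_v$ count the draws, among the first $n$, of the $v$-th initial ball and its descendants. It is well known (see \cite{joh}) that $(C_1,\dots,C_N)$ is uniformly distributed on
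\begin{equation}\label{simplex}
\{(c_1,\dots,c_N)\in\mathbb{Z}_{\geq0}^N:\ c_1+\dots+c_N=n\}.
\end{equation}

The dependence is strong. The average of the draws converges to $\sum_v x_vW_v$, where $W$ is uniform on the standard simplex, so for a fixed urn with unequal labels the sum fluctuates on the scale $n$. Given $W$, the draws are independent with mean $\sum_v x_vW_v$. By Gr\"unbaum's centroid theorem \cite{gru}, this mean is at most $\mu$ with probability at least $1/e$. Combining this with the independent case gives (\ref{feige}), for $\mu=1$, only with the constant $1/e^2$. The proposition below removes the second factor $1/e$. To our knowledge, it is new.\footnote{In \cite{alq}, the bound $\Pp(S<\E S+1)\geq1/e$ is proved for every log-concave distribution on the integers. This covers urns with labels in $\{0,1\}$. For general labels the sum need not be log-concave, or even supported on a lattice.}

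Our proof borrows an idea from \cite{ling} and \cite{han}: we follow the expected shortfall below the threshold together with the probability, and we compare shortfalls by convexity. As in \cite{wen}, we allow thresholds below the mean. The additional ingredients are a comparison inequality adapted to the urn, and an induction in the style of the tensorization of entropy \cite{bou} whose dimension term absorbs the error caused by the dependence. We use neither the independent case nor Gr\"unbaum's theorem.

\begin{proposition}\label{p1}
Let $\delta\geq1$. The inequality
\begin{equation}\label{main}
\Pp(S<\E S+\delta)\ \geq\ \left(1+\frac{n}{d(n+\delta-1)}\right)^{-d}\ \geq\ \left(\frac{d}{d+1}\right)^{d}\ >\ \frac1e
\end{equation}
holds in each of the following situations.
\begin{enumerate}[(a)]
\item $S$ is the sum of $n\geq1$ draws from a P\'olya urn with $N\geq2$ initial balls and mean label at most one, and $d=\min\{n,N-1\}$.
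\item $S=Y_1+\dots+Y_k$ with independent $Y_j$, $n=\sum_jn_j$ and $d=\sum_jd_j$, where each $Y_j$ is of one of two kinds:
\begin{itemize}
\item a non-negative variable with mean at most one, for which we put $n_j=d_j=1$;
\item the sum of $n_j\geq1$ draws from a P\'olya urn with $N_j\geq2$ initial balls and mean label at most one, for which we put $d_j=N_j-1$.
\end{itemize}
\end{enumerate}
For $\delta=1$ and every $d\geq1$, the constant $(d/(d+1))^d$ in (a) is best possible. It is approached both with $n=d$ and $N\to\infty$, and with $N=d+1$ and $n\to\infty$.
\end{proposition}

When no urn is present, (b) is the bound $(1-1/(n+\delta))^n$ of \cite{fu}, which contains the result of \cite{ego}. By (\ref{simplex}), part (a) counts the lattice points of a dilated simplex that lie in a half-space, and as $n\to\infty$ it becomes Gr\"unbaum's inequality for a simplex, with the optimal constant $(1-1/N)^{N-1}$. We do not treat $\delta<1$, and we do not claim that (\ref{main}) gives the exact minimum for a prescribed pair $(N,n)$.

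\begin{proof}
Fix $M\geq0$. By a \emph{block} we mean one of the following variables:
\begin{itemize}
\item a non-negative variable with exactly two values and mean at most $M$, which has \emph{dimension} $1$ and \emph{size} $1$;
\item the sum of $n\geq1$ draws from a P\'olya urn with $N\geq2$ initial balls and mean label at most $M$, which has dimension $N-1$ and size $N+n$.
\end{itemize}
Let $S=Y_1+\dots+Y_k$ be a sum of independent blocks of dimensions $d_1,\dots,d_k$. For a real number $\lambda$, put $L=\{S<\lambda\}$ and
\[
P=\Pp(L),\qquad U=\E[(\lambda-M-S)\one_L],\qquad D_j=\E[(\E Y_j-Y_j)\one_L],\qquad D=\sum_jD_j.
\]
Since $\Pp(L\mid Y_j=y)$ is non-increasing in $y$, Chebyshev's association inequality gives $D_j\geq0$. None of these quantities changes if the same constant is added to $Y_1$ and to $\lambda$. We assume that $P>0$.

\medskip
\noindent\emph{Step 1: splitting a block.}
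Write $\alpha=d_1$. We express the law of $Y_1$ as a mixture of the laws of two variables $Y^0$ and $Y^1$, with weights $p$ and $q=1-p$.

Suppose first that $Y_1=X_1+\dots+X_n$ comes from an urn with $N=\alpha+1$ balls and mean label $\mu$. Let $x=x_N$ be a largest label, and condition on $C_N=0$ or on $C_N\geq1$. By (\ref{simplex}), these events have probabilities
\[
p=\frac{\alpha}{\alpha+n},\qquad q=\frac{n}{\alpha+n}.
\]
On the first event, $Y_1$ is distributed as the sum $Y^0$ of $n$ draws from the urn without the ball $N$. On the second, subtracting one from $C_N$ gives a uniform vector with total $n-1$, so $Y_1$ is distributed as
\[
Y^1=X_1+\dots+X_{n-1}+x.
\]
If instead $Y_1$ has two values, let $Y^0$ be the smaller one, let $Y^1=x$ be the larger one, and put $q=\Pp(Y_1=x)$ and $\mu=\E Y_1$.

In both cases $a=x-\mu\geq0$ satisfies $\E Y^1=\E Y_1+a$, and therefore $\E Y^0=\E Y_1-aq/p$. Let $S^i$ be the sum with $Y_1$ replaced by $Y^i$, and let $P_i$, $U_i$, $\Delta_i$ be its values of $P$, $U$, $D_1$, for the same $\lambda$ and $M$. We realize $S^1$ on the same space as $S$, using the formulas for $Y^1$ above. Then $S^1\geq S$, so $L_1=\{S^1<\lambda\}$ is contained in $L$. Define
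\[
w=1-\frac{P_1}{P}\in[0,1],\qquad \phi=\frac{P_0}{P},\qquad \Gamma=\frac{aP}{p}\geq0.
\]
The mixture gives $P=pP_0+qP_1$ and $D_1=p\Delta_0+q\Delta_1+aq(P_0-P_1)$. Since $P_0-P_1=wP/p$, we have
\begin{equation}\label{mix}
p(\phi-1)=qw,\qquad U=pU_0+qU_1,\qquad D_1=p\Delta_0+q\Delta_1+qw\Gamma.
\end{equation}

We claim that
\begin{equation}\label{key}
\Gamma\geq U_0-U_1-\frac{\Delta_1}{\alpha}.
\end{equation}
Consider the urn case. Because $S^1\geq\lambda$ on $L\setminus L_1$ and $X_n\geq0$,
\[
(\lambda-S)\one_L-(\lambda-S^1)\one_{L_1}\leq(S^1-S)\one_L=(x-X_n)\one_L\leq x\one_L-X_n\one_{L_1}.
\]
The event $L_1$ is determined by the first $n-1$ draws and the other blocks. Thus
\[
\E[X_n\one_{L_1}]=\E\left[\frac{N\mu+X_1+\dots+X_{n-1}}{\alpha+n}\,\one_{L_1}\right]=\mu P_1-\frac{\Delta_1}{\alpha+n}=\mu P_1-\frac{p\Delta_1}{\alpha}.
\]
Taking expectations, and using $M\geq\mu$ and $P\geq P_1$, we get
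\[
p(U_0-U_1)=U-U_1\leq xP-\mu P_1+\frac{p\Delta_1}{\alpha}-M(P-P_1)\leq aP+\frac{p\Delta_1}{\alpha},
\]
which is (\ref{key}). For a two-valued block, the same computation applies with $Y_1$ in place of $X_n$, since then $\E[Y_1\one_{L_1}]=\mu P_1$ and $\Delta_1=0$.

\medskip
\noindent\emph{Step 2: a bound in terms of the dimension.}
Let $\chi(\theta)=\theta-1-\log\theta$, which is non-negative for $\theta>0$. We prove that if $U>0$, then for all $\theta_1,\dots,\theta_k>0$,
\begin{equation}\label{ind1}
\sum_j\theta_jD_j\geq UK,\qquad\text{where}\quad K=-\log P-\sum_jd_j\chi(\theta_j).
\end{equation}
We use induction on the total size of the blocks, for all $\lambda$ at once. With no blocks, $P=1$ and both sides vanish. Otherwise we split $Y_1$. We may assume that $K>0$.

Up to an additive constant, each $Y^i$ is either zero or a smaller block. So the induction hypothesis applies to $S^0$ with first dimension $\alpha-1$, and to $S^1$ with first dimension $\alpha$. Indeed, if the block disappears then $\Delta_i=0$, and keeping its term in $K$ only weakens (\ref{ind1}).

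Write $\theta=\theta_1$ and $V=\sum_{j\geq2}\theta_jD_j$. Then $V=pV_0+qV_1$, where $V_i\geq0$ is the same quantity for $S^i$.

If $U_0\leq0$, then $qU_1\geq U>0$, and in particular $0<P_1\leq P$. By (\ref{mix}) and the induction hypothesis,
\[
\theta D_1+V\geq q(\theta\Delta_1+V_1)\geq qU_1K\geq UK.
\]

Now let $U_0>0$, and put $\theta'=\theta(1-w/\alpha)\geq0$. From (\ref{mix}) and (\ref{key}),
\[
\theta D_1+V\geq p\bigl[\theta\Delta_0+V_0+\theta(\phi-1)U_0\bigr]+q\bigl[\theta'\Delta_1+V_1-\theta wU_1\bigr].
\]
It suffices to show that the two brackets are at least $U_0K$ and $U_1K$, respectively. By induction, the first one is at least
\[
U_0\bigl(K-\log\phi+\chi(\theta)+\theta(\phi-1)\bigr)=U_0\bigl(K+\chi(\theta\phi)\bigr)\geq U_0K.
\]
If $U_1\leq0$, the second one is non-negative, and hence at least $U_1K$. If $U_1>0$, then $w<1$ and $\theta'>0$. The induction hypothesis with $\theta'$ in place of $\theta$ bounds the second bracket from below by
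\[
U_1\bigl(K-\log(1-w)+\alpha\chi(\theta)-\alpha\chi(\theta')-\theta w\bigr)=U_1\left(K+\log\frac{(1-w/\alpha)^\alpha}{1-w}\right).
\]
This is at least $U_1K$ by Bernoulli's inequality, and (\ref{ind1}) follows.

Put $d=\sum_jd_j$ and choose $\theta_j=P^{1/d}$ for all $j$. Then $K=d(1-P^{1/d})$, and we obtain
\begin{equation}\label{dim}
D\geq U\,d\,(P^{-1/d}-1).
\end{equation}
This inequality is trivially true when $U\leq0$ as well.

\medskip
\noindent\emph{Step 3: one urn and few draws.}
Let $S$ be the sum of $n$ draws from one urn with $\alpha+1$ balls, where $1\leq n\leq\alpha$. In this step $M$ is exactly the mean label $\mu$ of the urn. Define
\[
G_{\alpha,n}(\zeta,P)=n(\zeta-1)+\alpha\zeta\bigl((\zeta^nP)^{-1/\alpha}-1\bigr).
\]
We prove, by induction on $\alpha+n$, that
\begin{equation}\label{ind2}
D\geq U\,G_{\alpha,n}(\zeta,P)\qquad\text{whenever}\quad 1\leq\zeta\leq1+\frac1n\quad\text{and}\quad\zeta^nP\leq1.
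\end{equation}
Write $G=G_{\alpha,n}(\zeta,P)$. For $t\geq1$ the quantity $\alpha(t^{1/\alpha}-1)$ is non-increasing in $\alpha$, so
\begin{equation}\label{Gbounds}
0\leq n(\zeta-1)\leq G\leq n(P^{-1/n}-1).
\end{equation}
We may therefore assume that $U>0$. If $n=\alpha$, then (\ref{ind2}) follows from (\ref{dim}) and (\ref{Gbounds}). If $n=1$, it follows from (\ref{Gbounds}) and
\[
D=\E[(S-\mu)\one_{\{S\geq\lambda\}}]\geq(\lambda-\mu)(1-P),\qquad U\leq(\lambda-\mu)P.
\]

Let $2\leq n<\alpha$, and split $S$ as in Step 1. When $P_1>0$, put $G_1=G_{\alpha,n-1}(\zeta,P_1)$. The induction hypothesis and Lemma \ref{aux1} in the Appendix give
\begin{equation}\label{upper}
\Delta_1\geq U_1G_1,\qquad \left(1-\frac{\zeta w}{\alpha}\right)G_1-\zeta w\geq G.
\end{equation}
In particular $G_1\geq G$. If $U_0\leq0$, then $qU_1\geq U>0$, and $D\geq q\Delta_1\geq qU_1G\geq UG$. So assume that $U_0>0$.

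Put $\zeta_0=\min\{\zeta,P_0^{-1/n}\}\geq1$ and $G_0=G_{\alpha-1,n}(\zeta_0,P_0)$. The urn of $S^0$ has mean label $\mu-a/\alpha$. With this value of $M$, its value of $U$ is $U_0+aP_0/\alpha$. By induction and (\ref{Gbounds}),
\[
\Delta_0\geq\left(U_0+\frac{aP_0}{\alpha}\right)G_0\geq U_0G_0+\frac n\alpha\,aP_0(\zeta_0-1).
\]
Here $pn/\alpha=q$ and $aP_0\geq a(P_0-P_1)=w\Gamma$. Inserting this in (\ref{mix}), and then using (\ref{key}), yields
\begin{align}
D&\geq pU_0G_0+q\Delta_1+q\zeta_0w\Gamma\notag\\
&\geq pU_0\bigl[G_0+\zeta_0(\phi-1)\bigr]+q\left[\left(1-\frac{\zeta_0w}{\alpha}\right)\Delta_1-\zeta_0wU_1\right].\label{two}
\end{align}

The first bracket in (\ref{two}) is at least $G$. Indeed, suppose that $\zeta_0=\zeta$, and let $t=(\zeta^nP)^{-1/\alpha}$. The assertion then reads
\[
(\alpha-1)\left(\frac{t^\alpha}{\phi}\right)^{1/(\alpha-1)}+\phi\geq\alpha t,
\]
which is the inequality of arithmetic and geometric means. Otherwise $\zeta_0=P_0^{-1/n}$ and $G_0=n(\zeta_0-1)$. In that case (\ref{Gbounds}) and Bernoulli's inequality give
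\[
G\leq n(\zeta_0\phi^{1/n}-1)\leq G_0+\zeta_0(\phi-1).
\]

In the second bracket, the coefficient of $\Delta_1$ is positive because $\zeta_0\leq3/2$ and $\alpha\geq3$. If $U_1\leq0$, the bracket is non-negative, and hence at least $U_1G$. If $U_1>0$, it is at least $U_1G$ by (\ref{upper}) and $\zeta_0\leq\zeta$. Therefore $D\geq(pU_0+qU_1)G=UG$, which proves (\ref{ind2}).

\medskip
\noindent\emph{Step 4: the threshold $\E S+\delta$.}
Put $\rho=n/(n+\delta-1)\leq1$. Only the first inequality in (\ref{main}), namely $P\geq(1+\rho/d)^{-d}$ for $\lambda=\E S+\delta$, needs a proof.

In (b), we first make the usual reduction to two values (see \cite{fei}). A non-degenerate law $\nu$ on $[0,\infty)$ with mean $m$ is a mixture of the point mass at $m$ and of laws with two values and mean $m$.\footnote{The point mass has weight $\nu(\{m\})$, and the pair $y<m<z$ has weight $(z-y)\,\nu(dy)\,\nu(dz)/\int_{(m,\infty)}(u-m)\,\nu(du)$.} We may thus assume that each summand of the first kind has at most two values. Constant summands can be discarded, because $(1+\rho/d)^{-d}$ decreases with $d$, and because $P=1$ if no summand remains. So $S$ is a sum of blocks with $\E S\leq n$.

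Take $M=\mu$ in (a) and $M=1$ in (b). Clearly $P>0$, and we may assume that $P<1$. Then
\[
D=\E[(S-\E S)\one_{\{S\geq\lambda\}}]\geq\delta(1-P)>0.
\]
Moreover $D=\E[(\E S-S)\one_L]\leq nP$, and so
\[
U=D+(\delta-M)P\geq D\left(1+\frac{\delta-1}{n}\right)=\frac D\rho.
\]
Now (\ref{dim}) gives $d(P^{-1/d}-1)\leq\rho$. This proves (b), and also (a) when $N-1\leq n$.

Finally, let $n<N-1$ in (a), and suppose that $P<(1+\rho/n)^{-n}$. Then $\zeta=1+\rho/n$ is admissible in (\ref{ind2}), and $G_{N-1,n}(\zeta,P)>n(\zeta-1)=\rho$. Hence $D>\rho U$, a contradiction.

\medskip
\noindent\emph{Step 5: optimality.}
Let $\delta=1$ and let $s$ be a positive integer. We consider two urns with mean label one.
\begin{itemize}
\item Take $n=d$ and $N=s(d+1)$, with $s$ labels equal to $d+1$ and the others equal to $0$. Then $S<n+1$ exactly when every draw is $0$.
\item Take $N=d+1$ and $n=s(d+1)-1$, with $x_1=0$ and the other labels equal to $(d+1)/d$. Then $S<n+1$ exactly when $C_1\geq s$. By (\ref{simplex}), this has probability $\binom{n-s+d}{d}\big/\binom{n+d}{d}$.
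\end{itemize}
In both cases $\min\{n,N-1\}=d$, and
\[
\Pp(S<n+1)=\prod_{i=0}^{d-1}\frac{sd+i}{s(d+1)+i}\longrightarrow\left(\frac d{d+1}\right)^d\qquad\text{as }s\to\infty.\qedhere
\]
\end{proof}

One may also return each drawn ball with $c$ copies. Here $c=0$ is independent sampling, and $c=-1$ is sampling without replacement (with $n\leq N$). Among the dependent schemes of this family, only the one studied above keeps Feige's constant.

\begin{proposition}\label{p2}
Let $c\geq-1$ be an integer. Inequality (\ref{feige}) holds for the scheme with $c$ copies, for every number of draws and every initial urn with non-negative labels of mean one, if and only if $c\in\{0,1\}$.
\end{proposition}

\begin{proof}
The cases $c=0$ and $c=1$ follow from Proposition \ref{p1}, an urn with one ball being trivial. For $c=-1$, draw two balls from the labels $0,0,3$. The probability in (\ref{feige}) is then $1/3<1/e$.

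Let $c\geq2$, and take one label $0$ and $N-1$ labels $N/(N-1)$. As $n\to\infty$, the proportion of zeros among the draws converges to a beta variable $B_N$ with parameters $1/c$ and $(N-1)/c$ (see \cite{joh}). So the probability in (\ref{feige}) tends to $\Pp(B_N>1/N)$. As $N\to\infty$, the variable $NB_N/c$ converges in law to a gamma variable $Z$ with shape and mean $1/c$. Hence $\Pp(B_N>1/N)\to\Pp(Z>\E Z)$.

The function $H(t)=-\log\Pp(Z>t)$ is strictly concave, because
\[
\frac1{H'(t)}=\int_0^\infty(1+u/t)^{1/c-1}e^{-u}\,du
\]
is strictly increasing. Since $H(Z)$ is a standard exponential variable, Jensen's inequality gives $H(\E Z)>1$. That is, $\Pp(Z>\E Z)<1/e$.
\end{proof}

\section*{Appendix}

\begin{lemma}\label{aux1}
Let $2\leq n<\alpha$ be integers, and let $1\leq\zeta\leq1+1/n$, $0<\zeta^nP\leq1$ and $0\leq w<1$. Then $G=G_{\alpha,n}(\zeta,P)$ and $G_1=G_{\alpha,n-1}(\zeta,(1-w)P)$ satisfy
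\[
\left(1-\frac{\zeta w}{\alpha}\right)G_1-\zeta w\geq G.
\]
\end{lemma}

\begin{proof}
We have $\alpha\geq3$ and $\zeta\leq3/2$. Put
\[
y=\zeta-1,\qquad b=\frac y\zeta,\qquad v=\frac{w}{1-\zeta w/\alpha},\qquad s=\left(\frac{\zeta}{1-w}\right)^{1/\alpha},\qquad t=(\zeta^nP)^{-1/\alpha}\geq1.
\]
Then $G=ny+\alpha\zeta(t-1)$ and $G_1=(n-1)y+\alpha\zeta(ts-1)$. The assertion is equivalent to $G_1-G\geq\zeta v(1+G/\alpha)$. After division by $\zeta$, this becomes
\[
\left[\alpha(s-1)-b-\left(1+\frac{ny}{\alpha}\right)v\right]+(t-1)\bigl[\alpha(s-1)-\zeta v\bigr]\geq0.
\]
By Lemma \ref{aux2}, $\alpha(s-1)\geq b+(1+b)v$. Since $n\zeta\leq n+1\leq\alpha$, we have $ny/\alpha\leq b$, so the first bracket is non-negative. The second one is at least
\[
b+(1+b-\zeta)v=b(1-yv),
\]
which is non-negative because $y\leq1/2$ and $v\leq2$.
\end{proof}

\begin{lemma}\label{aux2}
Let $\alpha\geq3$, $1\leq\zeta\leq3/2$ and $0\leq w<1$. Put $b=1-1/\zeta$ and $v=w/(1-\zeta w/\alpha)$. Then
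\[
\alpha\left(\left(\frac{\zeta}{1-w}\right)^{1/\alpha}-1\right)\geq b+(1+b)v.
\]
\end{lemma}

\begin{proof}
For $0\leq u<1$, write
\[
f(u)=\alpha\bigl((1-u)^{-1/\alpha}-1\bigr)=\sum_{j\geq1}c_ju^j,\qquad \gamma=\frac{\alpha+1}{2\alpha}.
\]
We have $c_1=1$ and $c_{j+1}/c_j=(j+1/\alpha)/(j+1)\geq\gamma$, so $f(u)\geq u/(1-\gamma u)$. Put $\eta=\gamma-\zeta/\alpha$, which is at least $(\alpha-2)/(2\alpha)$. Then
\[
f(b)\geq b+\gamma b^2,\qquad f(w)\geq\frac{w}{1-\gamma w}=\frac{v}{1-\eta v}\geq v+\eta v^2.
\]
Since $\zeta=1/(1-b)$, the left-hand side in the lemma equals
\[
f(b)+f(w)+\frac{f(b)f(w)}{\alpha}\geq b+v+\gamma b^2+\eta v^2+\frac{bv}{\alpha}\geq b+v+\left(2\sqrt{\gamma\eta}+\frac1\alpha\right)bv.
\]
Finally, $4\alpha^2\gamma\eta\geq(\alpha+1)(\alpha-2)\geq(\alpha-1)^2$ for $\alpha\geq3$, so the coefficient of $bv$ is at least one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alq} A. Alqasem, H. Aravinda, A. Marsiglietti and J. Melbourne, On a conjecture of Feige for discrete log-concave distributions, arXiv:2208.12702 (2022).

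\bibitem{bou} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{chi} C. Chi, S. Sun and Y. Wang, A proof of the Erd\H{o}s matching conjecture for large matchings via sharp tail probability for sums of i.i.d.\ nonnegative random variables, arXiv:2610.16203 (2026).

\bibitem{ego} M. Egozcue and L. Fuentes Garc\'{\i}a, A short proof of Feige's conjecture for identically distributed random variables, arXiv:2509.19949 (2025).

\bibitem{fei} U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, \emph{SIAM J. Comput.} 35 (2006), 964--984.

\bibitem{fu} W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980 (2026).

\bibitem{gru} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960), 1257--1261.

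\bibitem{han} Y. Han and Z. Nie, A sharp refinement of Samuels' inequality via cap moves, arXiv:2608.22816 (2026).

\bibitem{joh} N. L. Johnson and S. Kotz, \emph{Urn Models and Their Application}, Wiley, 1977.

\bibitem{ling} Z. Ling, On Samuels' conjecture, arXiv:2608.18392 (2026).

\bibitem{mil} A. Milojevi\'c and B. Sudakov, Perfect matchings in hypergraphs and Feige's inequality, arXiv:2610.10380 (2026).

\bibitem{nie} Z. Nie and J. Wei, On Feige's conjecture, arXiv:2607.24528 (2026).

\bibitem{wen} J. Wen and B. Lv, Counting nonnegative $k$-sums: the Manickam--Mikl\'os--Singhi conjecture and beyond, arXiv:2612.12625 (2026).

\end{thebibliography}

\end{document}
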